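\documentclass[10pt,fleqn]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\A}{\mathcal A}
\newcommand{\Sol}{\mathcal S}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\newcommand{\rha}{\rightharpoonup}
\newcommand{\Mto}{\stackrel{\rm M}{\longrightarrow}}
\newcommand{\qed}{\hfill $\Box$}
\DeclareMathOperator{\dom}{dom}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\title{On the Mosco stability of hemivariational inequalities\\
under a smallness condition: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note has two aims. Firstly we give a short proof of Gwinner's stability
theorem for extended real-valued hemivariational inequalities in a reflexive
Banach space. The operator is continuous and strongly monotone, the Clarke
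derivative of the nonconvex potential is one-sided Lipschitz, and the two
constants obey a smallness condition. The theorem asserts that Mosco
convergence of the convex terms implies norm convergence of the solutions.
Our proof consists of one estimate and one passage to the limit. It does not
need the compactness of the linear operator in the nonconvex term, nor the
growth condition on the potential, both of which were assumed originally.
Secondly, under the same hypotheses, we recover from it the existence of
optimal controls in four problems governed by the boundary/domain formulation
of a nonlinear interface problem.
\end{abstract}

\section{Introduction}

Existence proofs in optimal control rest on the continuous dependence of the
state on the control. When the state solves a variational inequality and the
control may move the constraints, the appropriate notion of convergence for
the data is that of Mosco \cite{Mos1969}; see also \cite{Gwi95}. For
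hemivariational inequalities (HVIs) in the sense of Panagiotopoulos
\cite{Pan1993}, stability has been studied e.g.\ in
\cite{Ait2002,Sof2018,SoXi2019,XiSo2019}. A recent survey of the theory of
HVIs is \cite{Han2025}.

Gwinner \cite{Gwi} treats four optimal control problems for a nonlinear
interface problem by means of a single abstract result,
\cite[Theorem 5]{Gwi}, which improves a theorem of Sofonea \cite{Sof2018}.
It concerns an HVI that contains a convex extended real-valued function $F$.
Under monotonicity, smallness, compactness, and growth hypotheses, it states
that the solution depends continuously on $F$ with respect to Mosco
convergence. This theorem is our subject.

The proof in \cite{Gwi} has three stages, each with its own test vectors.
The perturbed solutions are bounded; their weak cluster points solve the limit
problem, by Minty's argument and a compactness assumption; finally weak
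convergence is improved to strong convergence. Later convergence proofs for
moving constraint sets \cite{MYZ2023} and for Galerkin approximations
\cite[Section 4.3]{HFWH2025} also pass through the identification of a weak
limit as a solution.

We show that this identification can be omitted. The perturbed problem is
tested once, with an approximation of the limit solution $u$. We write this
test vector as a convex combination of $u$ and of a nearby point that carries
a vanishing weight. Monotonicity then moves the operator and the Clarke
derivative away from the perturbed solutions, so that, up to a small error,
both are evaluated at the fixed point $u$. The resulting estimate gives
boundedness and strong convergence together. It yields the theorem of
\cite{Gwi} in full, and without its compactness and growth hypotheses.

The ingredients have precedents. The description of the HVI by a strongly
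monotone bifunction in the sense of Blum and Oettli \cite{BlOe94} is taken
from \cite{Gwi}. The closest direct argument known to us is that of Sofonea
and Xiao \cite[Section 5]{SoXi2019}, who obtain norm convergence by adding the
exact and the perturbed inequality. There the constraint set is fixed, so that
$u$ itself is an admissible test vector, which need not be the case here.
Testing with an approximation of $u$ is standard in error estimates such as
Falk's \cite{Falk1974}. Comparison with points near $u$ is adapted from the
classical proof that a monotone operator is quasibounded at interior points of
its domain, cf.\ \cite{BrHe1972}. Our contribution is to combine these devices
in the estimate (\ref{key}).

The paper is arranged as follows. Section 2 fixes the hypotheses and collects
some elementary facts. Section 3 contains the stability theorem, preceded for
completeness by the known solvability result and followed by a comparison with
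\cite{Gwi}. Section 4 deduces the existence of optimal controls, and
Section 5 offers some concluding remarks.

\section{Some preliminaries and the equilibrium form of an HVI}

\subsection{Clarke's generalized directional derivative}

Let $X$ be a real Banach space, let $J:X\to\R$ be locally Lipschitz, and put
\[
J^0(y;z):=\limsup_{y'\to y,\ t\downarrow0}\frac{J(y'+tz)-J(y')}{t}\,,
\qquad y,z\in X .
\]
By \cite[Proposition 2.1.1]{Clarke}, $J^0(y;\cdot)$ is sublinear and
continuous, and $|J^0(y;z)|\le K\|z\|_X$ if $K$ is a Lipschitz constant of $J$
near $y$. Moreover $J^0$ is upper semicontinuous on $X\times X$; we use this
last fact only for the existence of solutions.

\subsection{The HVI and its bifunction}

Let $V$ be a real reflexive Banach space with norm $\|\cdot\|$ and let
$\gamma:V\to X$ be linear and continuous. Our hypotheses are the following.
\begin{enumerate}
\item[{\bf (H1)}] $\A:V\to V^*$ is continuous, and for some $c_\A>0$,
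\[
\langle \A v-\A w,v-w\rangle\ge c_\A\|v-w\|^2\qquad\forall v,w\in V .
\]
\item[{\bf (H2)}] $J:X\to\R$ is locally Lipschitz, and for some $c_J\ge0$,
\[
J^0(y;z-y)+J^0(z;y-z)\le c_J\|y-z\|_X^2\qquad\forall y,z\in X .
\]
\item[{\bf (H3)}] The smallness condition $\mu:=c_\A-c_J\|\gamma\|^2>0$ holds.
\end{enumerate}
Define the bifunction
\[
\varphi(v,w):=\langle\A v,w-v\rangle+J^0(\gamma v;\gamma w-\gamma v),
\qquad v,w\in V .
\]
Let $\Gamma_0(V)$ denote the set of proper convex lower semicontinuous
functions $F:V\to\R\cup\{+\infty\}$, and let $\dom F:=\{v:F(v)<\infty\}$.
The extended real-valued HVI associated with $F\in\Gamma_0(V)$ asks for
$u\in\dom F$ such that
\begin{equation}\label{hvi}
\varphi(u,v)+F(v)-F(u)\ge0\qquad\forall v\in V .
\end{equation}
Under (H1)--(H3) the bifunction has three simple properties.
\begin{enumerate}
\item[{\bf (P1)}] $\varphi(v,\cdot)$ vanishes at $v$ and is convex and
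continuous, hence weakly lower semicontinuous.
\item[{\bf (P2)}] $\varphi(v,w)+\varphi(w,v)\le-\mu\|v-w\|^2$ for all
$v,w\in V$.
\item[{\bf (P3)}] For every $u\in V$ there are $r,L>0$ such that
\[
|\varphi(p,v)|\le L\|v-p\|\qquad\text{whenever } \|p-u\|\le r,\ v\in V .
\]
\end{enumerate}
Indeed, (P1) follows from Section 2.1, and (P2) follows by combining (H1) with
(H2) for $y=\gamma v$, $z=\gamma w$. For (P3) choose $r$ so small that
$\|\A p\|_{V^*}\le M$ on the ball $\|p-u\|\le r$ for some $M>0$, and that
$\gamma$ maps this ball into an open set on which $J$ has a Lipschitz constant
$K$. Then take $L=M+K\|\gamma\|$.

\subsection{Mosco convergence}

For $F_n,F\in\Gamma_0(V)$, Mosco convergence $F_n\Mto F$ means:
\begin{enumerate}
\item[{\bf (M1)}] $v_n\rha v$ implies $F(v)\le\liminf_n F_n(v_n)$.
\item[{\bf (M2)}] Every $w\in V$ has a recovery sequence, that is, a sequence
$w_n\to w$ with $F_n(w_n)\to F(w)$.
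\end{enumerate}
Condition (M1) also holds along subsequences, as one sees by setting $v_n:=v$
at the missing indices.

The lower bound (\ref{minor}) below is a hypothesis in \cite[Theorem 5]{Gwi}.
Thus the following standard lemma is not needed for the original statement;
it only shows that this hypothesis can be dropped.

\begin{lemma}\label{lem-minor}
Let $F_n,F\in\Gamma_0(V)$ and $F_n\Mto F$. Then there is $c_0\ge0$ such that
for all large $n$,
\begin{equation}\label{minor}
F_n(v)\ge-c_0(1+\|v\|)\qquad\forall v\in V .
\end{equation}
\end{lemma}
{\bf Proof.}
Let $w_n$ be a recovery sequence of a point of $\dom F$. There is $M>0$ such
that, for all large $n$, $F_n(w_n)\le M$ and $F_n\ge-M$ on the closed unit ball
about $w_n$. Otherwise $F_{n_k}(v_k)\to-\infty$ for some $n_k\uparrow\infty$
and some bounded sequence $v_k$, which contradicts (M1) along a weakly
convergent subsequence. For $v\in V$ and $t:=1+\|v-w_n\|$, convexity now gives
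\[
-M\le F_n\bigl(w_n+t^{-1}(v-w_n)\bigr)\le M+t^{-1}F_n(v).
\]
Hence $F_n(v)\ge-2M(1+\|v-w_n\|)$, and the $w_n$ are bounded. \qed

\section{Solvability and stability of extended real-valued HVIs}

Unique solvability of (\ref{hvi}) is known; in \cite[Theorem 4]{Gwi} it is
derived from the equilibrium theory of \cite{Gwi22}. To keep the note
self-contained we include a proof by the classical method of Minty,
cf.\ \cite{Minty1970}. It uses von Neumann's minimax theorem \cite{vN1928}:
for a real $m\times m$ matrix $a$,
\[
\min_\beta\max_\alpha\,\alpha^Ta\beta=\max_\alpha\min_\beta\,\alpha^Ta\beta ,
\]
where $\alpha,\beta$ range over the probability vectors in $\R^m$.

\begin{theorem}\label{thm-exist}
Suppose {\rm (H1)--(H3)}. Then {\rm(\ref{hvi})} has exactly one solution
$\Sol(F)$ for each $F\in\Gamma_0(V)$.
\end{theorem}
{\bf Proof.}
Two solutions $u,u'$ satisfy $\varphi(u,u')+\varphi(u',u)\ge0$, so they
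coincide by (P2). For existence put, for $v\in\dom F$,
\[
\psi(v,w):=\varphi(v,w)+F(w)-F(v)+\tfrac\mu2\|w-v\|^2,\qquad
K_v:=\{w\in V:\psi(v,w)\le0\}.
\]
The function $\psi(v,\cdot)$ is convex and lower semicontinuous. It is
coercive by (P3), since $F$ has a continuous affine minorant. So $K_v$ is a
weakly compact subset of $\dom F$. Given $v_1,\dots,v_m\in\dom F$, the numbers
$a_{ij}:=\psi(v_i,v_j)$ satisfy $a_{ij}+a_{ji}\le0$ by (P2). Thus
$\alpha^Ta\alpha\le0$ for all probability vectors $\alpha$, and the minimax
theorem provides a probability vector $\beta$ with $\sum_ja_{ij}\beta_j\le0$
for all $i$. By convexity $\sum_j\beta_jv_j$ lies in every $K_{v_i}$.
By compactness some $u$ lies in all $K_v$.

Let $v\in\dom F$ and $v_t:=u+t(v-u)$, $0<t<1$. The convex function
$\varphi(v_t,\cdot)+F(\cdot)-F(v_t)$ is nonpositive at $u\in K_{v_t}$ and zero
at $v_t$, hence nonnegative at $v$. Letting $t\downarrow0$ gives (\ref{hvi}),
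because $\varphi(\cdot,v)-F(\cdot)$ is upper semicontinuous. \qed

\medskip
We come to the main result. Theorem \ref{thm-exist} serves only to define
$\Sol$; the argument below applies to any given solutions.

\begin{theorem}\label{thm-stable}
Let $V$ be a real reflexive Banach space, $X$ a real Banach space, and
$\gamma:V\to X$ linear and continuous. Suppose {\rm (H1)--(H3)}. If
$F_n,F\in\Gamma_0(V)$ and $F_n\Mto F$, then $\Sol(F_n)\to\Sol(F)$ strongly
in $V$.
\end{theorem}
{\bf Proof.}
Put $u:=\Sol(F)$, $u_n:=\Sol(F_n)$, and $d_n:=\|u_n-u\|$. Take $r,L$ from (P3)
at $u$, and let $w_n$ be a recovery sequence of $u$. With
$s_n:=\|w_n-u\|/r\to0$ we can write
\[
w_n=(1-s_n)u+s_np_n,\qquad\|p_n-u\|\le r ,
\]
where $p_n:=u$ if $s_n=0$. Let $n$ be so large that $s_n\le\frac12$ and
$F_n(w_n)<\infty$. Test the HVI for $u_n$ with $w_n$, and apply (P1), (P2),
(P3) in turn:
\begin{align*}
F_n(u_n)-F_n(w_n)&\le\varphi(u_n,w_n)\\
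&\le(1-s_n)\,\varphi(u_n,u)+s_n\,\varphi(u_n,p_n)\\
&\le-(1-s_n)\bigl[\mu d_n^2+\varphi(u,u_n)\bigr]-s_n\,\varphi(p_n,u_n)\\
&\le-\tfrac\mu2d_n^2-\varphi(u,u_n)+s_nL(2d_n+r).
\end{align*}
That is,
\begin{equation}\label{key}
\tfrac\mu2\,d_n^2\le F_n(w_n)-F_n(u_n)-\varphi(u,u_n)+s_nL(2d_n+r).
\end{equation}
By (\ref{minor}) and (P3) the right-hand side is at most $C(1+d_n)$ with $C$
independent of $n$, so $d_n$ is bounded. Hence every subsequence of $\{u_n\}$
has a further subsequence that converges weakly to some $z\in V$. Along the
latter, (\ref{key}), (M1), and (P1) give
\[
\limsup\tfrac\mu2\,d_n^2\le F(u)-F(z)-\varphi(u,z)\le0 ,
\]
where the last inequality is (\ref{hvi}) with $v=z$. Therefore $d_n\to0$.
\qed

\medskip
Let us compare this with \cite[Theorem 5]{Gwi}. That theorem has the same
conclusion. Besides (H1)--(H3) it assumes that $X$ is a Hilbert space, that
$\gamma$ is compact, that (\ref{minor}) holds, and that the generalized
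gradient satisfies $\|\zeta\|_{X^*}\le d_J(1+\|y\|_X)$ for all
$\zeta\in\partial J(y)$. It is thus a special case of
Theorem \ref{thm-stable}. The extension is proper: for $V=X=\ell^2$, with $\A$
and $\gamma$ the identity and
\[
J(y)=\|y\|^4+\|y\|-\tfrac14\|y\|^2 ,
\]
(H1)--(H3) hold with $c_\A=1$, $c_J=\frac12$, while compactness and linear
growth both fail.

The proofs differ in the place taken by the weakly convergent sequence. In
\cite{Gwi} one passes to the limit in terms $J^0(\gamma u_n;\cdot)$, whose base
point must converge strongly; this is why $\gamma$ is assumed compact. In
(\ref{key}), $u_n$ enters $\varphi$ only through the second argument, where
convexity provides weak lower semicontinuity. Furthermore the weak limit $z$
is used merely as a test vector and is never shown to solve the HVI.
Consequently the stability proof needs no recovery sequences for general test
vectors, no Minty argument, no upper semicontinuity of $J^0$, and no appeal to
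uniqueness.

If $X$ is a Hilbert space, (H2) is known to be equivalent to the convexity of
$J+\frac{c_J}2\|\cdot\|_X^2$, see \cite[Section 2]{Han2025}. This suggests
another way to avoid compactness, namely to rewrite (\ref{hvi}) as a monotone
variational inequality. One would then still need a convergence theorem of
Mosco's type for that inequality. The proof above uses neither the reduction
nor such a theorem, and for $J=0$ it proves one.

\section{Optimal control problems for the interface problem}

We now recover the existence results of \cite[Section 6]{Gwi}, following the
deduction given there. We take the boundary/domain formulation of
\cite[Section 4]{Gwi} as the state problem and do not revisit its derivation
from the transmission problem.

Let $\Omega\subset\R^3$ be a bounded Lipschitz domain with boundary $\Gamma$,
and let $\Gamma_s\subset\Gamma$ be open. Put $X:=L^2(\Gamma_s)$ and
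\[
V:=H^1(\Omega)\times
\{v\in H^{1/2}(\Gamma):\operatorname{supp}v\subset\ol\Gamma_s\},\qquad
\gamma(u,v):=v|_{\Gamma_s}.
\]
In the interface problem $J(y)=\int_{\Gamma_s}j(s,y(s))\,ds$ and
\[
\langle\A(u,v),(u',v')\rangle=
\int_\Omega p(|\nabla u|)\nabla u\cdot\nabla u'\,dx
+\langle P(u|_\Gamma+v),u'|_\Gamma+v'\rangle ,
\]
with a superpotential $j$, a material law $p$, and the exterior
Poincar\'e--Steklov operator $P$. All that we use about $\A$ and $J$ is
(H1)--(H3), which we assume. For $f\in L^2(\Omega)$, $q\in L^2(\Gamma)$, and
obstacles $\ul u\le\ol u$ in $H^2(\Omega)$ set
\begin{align*}
\lambda_{f,q}(u,v)&:=\int_\Omega fu\,dx+\int_\Gamma q\,(u|_\Gamma+v)\,ds,\\
\mathcal C_{\ul u,\ol u}&:=\{(u,v)\in V:\ul u\le u\le\ol u
\text{ a.e.\ in }\Omega\}.
\end{align*}
Let $\chi_{\mathcal C}$ be $0$ on $\mathcal C$ and $+\infty$ elsewhere. We
consider four choices of a control $g$ in a Hilbert space $U$; data that are
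not controlled are fixed.
\begin{center}
\begin{tabular}{llll}
problem & $g$ & $U$ & $F_g$\\ \hline
distributed & $f$ & $L^2(\Omega)$ & $-\lambda_{f,q}$\\
boundary & $q$ & $L^2(\Gamma)$ & $-\lambda_{f,q}$\\
distributed-boundary & $(f,q)$ & $L^2(\Omega)\times L^2(\Gamma)$
 & $-\lambda_{f,q}$\\
obstacle & $(\ul u,\ol u)$ & $H^2(\Omega)\times H^2(\Omega)$
 & $\chi_{\mathcal C_{\ul u,\ol u}}-\lambda_{f,q}$
\end{tabular}
\end{center}
The admissible set $U_{\rm ad}$ is $U$ in the first three problems and
$\{(\ul u,\ol u)\in U:\ul u\le\ol u\text{ a.e.}\}$ in the last. In each case
it is closed and convex, and $F_g\in\Gamma_0(V)$ for $g\in U_{\rm ad}$.

\begin{theorem}\label{thm-ocp}
Suppose {\rm (H1)--(H3)}, and let $(u_d,v_d)\in V$ and $\rho>0$. Then in each
of the four problems the cost
\[
I(g):=\tfrac12\|\Sol(F_g)-(u_d,v_d)\|_V^2+\tfrac\rho2\|g\|_U^2
\]
attains its minimum on $U_{\rm ad}$.
\end{theorem}
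{\bf Proof.}
A minimizing sequence is bounded, so we may assume $g_n\rha g\in U_{\rm ad}$.
It suffices to show $F_{g_n}\Mto F_g$, for then Theorem \ref{thm-stable} gives
$I(g)\le\liminf I(g_n)$.

The map $(u,v)\mapsto(u,u|_\Gamma+v)$ from $V$ to
$L^2(\Omega)\times L^2(\Gamma)$ is compact, hence so is its adjoint
$(f,q)\mapsto\lambda_{f,q}$. In the first three problems we therefore have
$F_{g_n}\to F_g$ in $V^*$. This implies (M1), and (M2) with constant
sequences.

In the obstacle problem the linear term is fixed, and $\ul u_n\to\ul u$,
$\ol u_n\to\ol u$ in $H^1(\Omega)$ by Rellich's theorem. The inequalities
$\ul u_n\le u_n\le\ol u_n$ are preserved under weak limits of subsequences,
which gives (M1). At a point outside $\mathcal C_{\ul u,\ol u}$ the constant
sequence is a recovery sequence, by (M1). At
$(u,v)\in\mathcal C_{\ul u,\ol u}$ take
\[
\bigl(\max(\ul u_n,\min(\ol u_n,u)),\,v\bigr)\in\mathcal C_{\ul u_n,\ol u_n}.
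\]
This sequence converges to $(u,v)$, since $\max$ and $\min$ are continuous on
$H^1(\Omega)$. Indeed, $w\mapsto|w|$ is continuous in $L^2(\Omega)$ and
preserves the $H^1$ norm, so it is continuous in $H^1(\Omega)$. Thus (M2)
holds. \qed

\section{Concluding remarks and outlook}

Under (H1)--(H3), Mosco stability of the extended real-valued HVI follows from
the single estimate (\ref{key}). In the control problems, compact embeddings
are needed only to turn weak convergence of the controls into Mosco convergence
of the convex terms.

The proof of Theorem \ref{thm-stable} uses nothing about $\varphi$ beyond
(P1)--(P3). It therefore applies to every equilibrium problem (\ref{hvi}) in a
reflexive space whose bifunction has these properties, whenever solutions
exist. It does require $\varphi$ to be defined on a full neighborhood of the
limit solution, since the auxiliary points $p_n$ need not satisfy any
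constraint. It also relies on $\mu>0$. Without the smallness condition
solutions need not be unique, and the stability of solution sets is not
addressed by our argument.

\end{document}
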